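\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ch}{\mathrm{Ch}}

\begin{document}

\title{Existence of Non-wasteful Matchings with Bounded Class Envy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-sided matching in which the agents form $k$ classes and each class evaluates a set of items by a maximum-weight matching. Since the work of Benabbou et al.~\cite{BCEZ}, a basic question has been how much envy between classes must be tolerated if no item may be wasted. The known worst-case guarantee loses a factor of two, which allows envy to grow linearly with the market. We prove that for all non-negative utilities, all class sizes and any number of items, some non-wasteful matching is class envy-free up to $k-1$ items. When utilities lie in $[0,1]$, the envy of each class in this matching, summed over all other classes, is at most $k-1$, and this bound on the sum is optimal. The results extend to all monotone gross substitutes valuations. Our proof combines local equilibrium prices into one continuous price map and applies a fixed-point theorem. It gives no polynomial-time algorithm, and it leaves open whether one item suffices when $k\ge3$.
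\end{abstract}

\section{Introduction}

Public housing, school seats and medical supplies are handed out one unit per person, but the outcome is often judged by how it treats groups. Benabbou et al.~\cite{BCEZ} modeled this as a one-sided matching problem with $n$ agents, $m$ items and $k$ disjoint classes of agents. A class values a bundle by the best way to match it to its members. It \emph{envies} another class if it could do better with that class's items. A matching is \emph{non-wasteful} if no item that would benefit some class lies idle.

Envy cannot always be avoided without waste, since all classes may want the same single item. The standard remedy is \emph{class envy-freeness up to one item} (CEF1). Envy-cycle elimination~\cite{LMMS} achieves it, but may leave an item with a class that has no use for it while another class needs it. Benabbou et al.\ left open whether a non-wasteful CEF1 matching always exists.

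Yokoyama and Igarashi~\cite{YI} approached the problem through large random markets. They showed that round-robin is non-wasteful and, with high probability, class envy-free. Their theorem assumes i.i.d.\ utilities with density bounded above and below, enough items for everyone, and conditions on the number and sizes of the classes. On arbitrary inputs round-robin guarantees $1/2$-CEF1~\cite{ABLLR,YI}, and its envy can be linear in $n$ (Example~\ref{ex:rr}). This leads to our question: is randomness needed for class envy to become negligible in a large market without waste?

\paragraph{Our contributions.}
We show that it is not. Our main result (Theorem~\ref{thm:main}) states that \emph{every instance with $k$ classes has a non-wasteful matching that is class envy-free up to $k-1$ items}. There is no assumption on the non-negative utilities, the class sizes or the supply of items. To our knowledge, this is the first guarantee for general $k$ that has no multiplicative loss and does not depend on $n$ and $m$. For two classes it is CEF1.

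The same matching has two further properties. If utilities lie in $[0,1]$, the envy of any class, summed over the other $k-1$ classes, is at most $k-1$. This is the bound that CEF1 would imply for the sum, and it cannot be improved. Moreover, after setting aside at most $k-1$ items, no matching of the remaining items Pareto dominates ours.

A companion result (Theorem~\ref{thm:dup}) measures envy by items added to the envious class. There is a non-wasteful matching in which $k-1$ duplicate items \emph{in total} would make every class value its own bundle at least as much as the actual bundle of any other class. This number is optimal for every $k$.

Both theorems hold for all monotone gross substitutes valuations. They are existence results, and we do not decide the CEF1 question for $k\ge3$.

The main difficulty is discontinuity. A natural plan is to give each class a weight, maximize weighted welfare, and find fair weights by a fixed-point theorem. For generic additive valuations, only a few items change hands at a tie. For matchings, all of them can. Place agents and items alternately on a long cycle, and let each agent value only the two neighboring items. Let the agents alternate between two classes, and let the items alternate between utility $1$ and utility $1/2$. There are two perfect matchings, and each gives all the better items to one class. At equal weights the optimum jumps from one to the other.

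We therefore work with prices. Near any weight vector, withholding at most $k-1$ items removes all ties and yields prices at which demands are unique. We combine these local prices by taking a pointwise minimum of shifted copies. The result is continuous in the weights, and it still leaves at most $k-1$ positively priced items unsold, however many local solutions are combined. Giving the unsold items away can start long chains of replacements. We show that such chains never reduce the number of items that a class holds above any given price. Hence no class gains more than $k-1$ items above any price, which bounds the envy.

\subsection{Related Work}

\paragraph{Class fairness.}
For binary utilities, assignment valuations are matroid rank functions, and CEF1 is compatible with maximum welfare~\cite{BEF,BCIZ}. Hosseini et al.~\cite{HHIS} studied the binary case online. For general utilities, non-wastefulness is known to be compatible with $1/2$-CEF1 and with a weaker, marginal version of CEF1~\cite{BCEZ,YI}. The exact envy-freeness proved in~\cite{YI} for random markets does not follow from our worst-case bounds.

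\paragraph{Fairness and efficiency.}
Envy-freeness up to one item (EF1) is compatible with Pareto optimality for additive valuations~\cite{CKMPSW}. Mackenzie and Suzuki~\cite{MS26} showed that this fails for submodular valuations. They also showed that, already for weighted matroid rank valuations, every maximizer of a positively weighted welfare can violate EF1. Dror et al.~\cite{DFS} studied additive utilities with category capacities that differ between recipients. They obtained complete EF1 allocations in special cases, such as two recipients or identical utilities. Corollary~\ref{cor:cat} gives a bound of $k-1$ items in the general case.

\paragraph{Fixed-point methods.}
Igarashi and Meunier~\cite{IM} and Barman et al.~\cite{BPSS} applied the Knaster--Kuratowski--Mazurkiewicz (KKM) theorem to weighted welfare with additive valuations. They obtained Pareto optimal allocations that are envy-free up to $k(k-1)$ reallocations under category constraints and $k-1$ reallocations without constraints, respectively; see also~\cite{SS}. We take from them the use of shifted weights and of a generic perturbation that limits ties. Cookson et al.~\cite{CDDS} leave a few items unassigned in order to apply a topological theorem to balanced allocations. Our withheld items play a similar role, although the construction is different.

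\paragraph{Competitive equilibrium.}
Deriving fairness from equal spending is classical~\cite{Varian,HZ}. Budish~\cite{Budish} extended it to indivisible items, with a market-clearing error that depends on the number of goods. We use the equilibrium theory of gross substitutes~\cite{KC,GS}. Minima and maxima of shifted price vectors are standard operations in discrete convex analysis~\cite{Murota}, and our way of combining them resembles continuous selection in max-plus convexity~\cite{BH}.

\section{Model}\label{sec:model}

Let $I=[m]$ be the set of items, and let the agents be divided into classes $N_1,\dots,N_k$, where $k\ge2$. Agent $i$ has utility $u_i(j)\ge0$ for item $j$. A \emph{bundle} is a subset of $I$. We use $+$ and $-$ for adding and removing items or sets of items. For $P\in\R^I$ we write $P(S)=\sum_{j\in S}P(j)$.

\begin{definition}[Assignment valuation]
The value $v_p(S)$ of class $p$ for a bundle $S$ is the largest total utility of a matching between $N_p$ and $S$.
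\end{definition}

More generally, a \emph{valuation} is a monotone function $v\colon2^I\to\R_{\ge0}$ with $v(\emptyset)=0$. A \emph{profile} is a $k$-tuple of bundles. An \emph{allocation} is a profile of pairwise disjoint bundles; it need not cover $I$.

\begin{definition}[Class envy-freeness up to $c$ items]
An allocation $A$ is \emph{class envy-free up to $c$ items} if for all classes $p,q$ there is $X\subseteq A_q$ with $|X|\le c$ and $v_p(A_p)\ge v_p(A_q-X)$.
\end{definition}

\begin{definition}[Non-wastefulness]
An item $j$ is \emph{wasted} in $A$ if $v_p(A_p+j)>v_p(A_p)$ for some class $p$, and either $j$ is unallocated or $j\in A_q$ with $v_q(A_q-j)=v_q(A_q)$. An allocation without wasted items is \emph{non-wasteful}.
\end{definition}

We call $A$ \emph{clean} if $v_p(A_p-j)<v_p(A_p)$ for all $p$ and all $j\in A_p$. Under assignment valuations, an optimal matching between $N_p$ and a clean bundle uses every item of the bundle. A clean allocation therefore gives a matching in which class $p$ receives exactly $A_p$ and has total utility $v_p(A_p)$. All our allocations are clean, so the results apply to matchings as defined in~\cite{YI}.

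\paragraph{Gross substitutes.}
A function $f\colon2^I\to\R$ is \emph{gross substitutes} (GS) if for all $S,T\subseteq I$ and $j\in S\setminus T$ there is $H\subseteq T\setminus S$ with $|H|\le1$ such that
\begin{equation}\label{eq:ex}
f(S)+f(T)\le f(S-j+H)+f(T+j-H).
\end{equation}
This is equivalent to the usual definition by prices~\cite{FY}. It implies the following property~\cite{MuSh}:
\begin{equation}\label{eq:aug}
\text{if $|S|>|T|$, then \eqref{eq:ex} holds with $H=\emptyset$ for some $j\in S\setminus T$.}
\end{equation}
It follows directly from~\eqref{eq:ex} that GS functions are submodular. It also follows that GS is preserved by positive scaling, by adding an additive function or a constant, by restricting the ground set, and by passing to $S\mapsto f(S\cup Z)$ for a fixed $Z$. Assignment valuations are GS~\cite{LLN}. From now on, $v_1,\dots,v_k$ are arbitrary GS valuations.

\paragraph{Known results on demand.}
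A bundle is \emph{demanded} by $f$ at prices $P\in\R^I$ if it maximizes $f(S)-P(S)$. We need two standard facts in the following forms. Their proofs are in Appendix~\ref{app}. A scalar is added to a vector coordinatewise.

\begin{lemma}\label{lem:comp}
Let $f$ be GS, let $\pi,P\in\R^I$ and let $\theta\ge0$. Suppose that $D$ is the only bundle demanded at $\pi$ and that $B$ is demanded at $P$.
\begin{itemize}
\item[\rm(a)] If $P\le\pi+\theta$, then every $j\in B$ with $P(j)=\pi(j)+\theta$ belongs to $D$.
\item[\rm(b)] If $P\ge\pi-\theta$, then every $j\in D$ with $P(j)=\pi(j)-\theta$ belongs to $B$.
\item[\rm(c)] If $P\le\pi$, then $|B|\ge|D|$. If $P\ge\pi$, then $|B|\le|D|$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:walras}
Let $f_1,\dots,f_k$ be GS functions on a common ground set, and suppose that $D$ is the only allocation maximizing $\sum_pf_p(D_p)$. Then there are prices $\pi\ge0$, equal to zero on the unallocated items, at which each $f_p$ demands only $D_p$.
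\end{lemma}

\paragraph{Weighted valuations.}
Fix $\gamma>0$ so small that any two distinct values of the same $v_p$ differ by at least $\gamma$. Let
\[
V=\max\{\gamma,v_1(I),\dots,v_k(I)\},\qquad \eta=\frac{\gamma}{4kV},\qquad \xi=\frac{\eta\gamma}{4}.
\]
Let $\Delta=\{t\in\R^k_{\ge0}:\sum_pt_p=1\}$. For $t\in\Delta$ put $\lambda_p=t_p+\eta$. Then
\begin{equation}\label{eq:const}
\xi\le\lambda_p\gamma/4\qquad\text{and}\qquad\eta V+\xi\le\gamma/(2k).
\end{equation}
Given numbers $\varepsilon_p(j)\in(0,\xi/m)$, define the GS functions
\[
w_p^t(S)=\lambda_pv_p(S)-\varepsilon_p(S).
\]
The \emph{weight} of a profile $S$ at $t$ is $\sum_pw_p^t(S_p)$. We identify $S$ with its incidence vector $\chi_S\in\{0,1\}^{[k]\times I}$.

\begin{lemma}\label{lem:gen}
The numbers $\varepsilon_p(j)$ can be chosen so that the following hold for every $t\in\Delta$.
\begin{itemize}
\item[\rm(a)] Each $w_p^t$ is injective, and $v_p(S)>v_p(T)$ implies $w_p^t(S)>w_p^t(T)$.
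\item[\rm(b)] There is $Z\subseteq[k]\times I$ with $|Z|\le k-1$ such that distinct profiles that agree on $Z$ have distinct weights at $t$.
\end{itemize}
\end{lemma}

\begin{proof}
If $v_p(S)>v_p(T)$, then $w_p^t(S)-w_p^t(T)\ge\eta\gamma-\xi>0$. If $v_p(S)=v_p(T)$ and $S\ne T$, the difference is $\varepsilon_p(T)-\varepsilon_p(S)$, which is non-zero for almost every $\varepsilon$. This gives (a).

Two profiles $S,T$ have equal weight at $t$ exactly when
\[
\langle\varepsilon,\chi_S-\chi_T\rangle=\sum_p(t_p+\eta)\bigl(v_p(S_p)-v_p(T_p)\bigr).
\]
Fix $k$ pairs of profiles whose difference vectors are linearly independent. The $k$ left-hand sides define a linear map of $\varepsilon$ onto $\R^k$. As $t$ ranges over $\Delta$, the vector of right-hand sides stays in an affine subspace of dimension at most $k-1$. Hence the set of $\varepsilon$ for which these $k$ pairs are tied at a common $t$ has measure zero. There are finitely many choices of pairs. So for almost every $\varepsilon$ and every $t$, the difference vectors of the pairs tied at $t$ span a space of dimension $d\le k-1$. Let $Z$ be a set of $d$ coordinates onto which this space projects injectively.
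\end{proof}

We fix such an $\varepsilon$. The next lemma is the only place where a fixed-point theorem is used.

\begin{lemma}\label{lem:kkm}
Let $b_1,\dots,b_k\colon\Delta\to\R_{\ge0}$ be upper semicontinuous and let $\mu\colon\Delta\to\R$ be lower semicontinuous. Suppose that $\mu\le\max_pb_p$, and that $b_p(t)\le\gamma/(2k)$ whenever $t_p=0$. Then some $t\in\Delta$ satisfies $\mu(t)\le b_p(t)+\lambda_p\gamma/2$ for all $p$.
\end{lemma}

\begin{proof}
The KKM theorem~\cite{KKM} states that closed sets $K_1,\dots,K_k\subseteq\Delta$ have a common point if every $t\in\Delta$ lies in some $K_p$ with $t_p>0$. The sets $K_p=\{t:\mu(t)\le b_p(t)+\lambda_p\gamma/2\}$ are closed. Given $t$, choose $r$ with $\mu(t)\le b_r(t)$. If $t_r>0$, we use $t\in K_r$. Otherwise $\mu(t)\le\gamma/(2k)$, and $t\in K_p$ for any $p$ with $t_p\ge1/k$.
\end{proof}

Finally, let $(U_a)$ be a finite open cover of $\Delta$ and let $\Theta>0$. Take a partition of unity $(\varphi_a)$ subordinate to the cover and put $\theta_a=\Theta\,(1-\varphi_a/\max_{a'}\varphi_{a'})$. These \emph{shifts} are continuous and satisfy
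\begin{equation}\label{eq:shift}
\min_a\theta_a(t)=0\ \text{ for all }t,\qquad\theta_a(t)=\Theta\ \text{ for }t\notin U_a.
\end{equation}

\section{Duplicating Items}\label{sec:dup}

Our first result shows that fewer than one additional item per class, on average, makes up for all envy.

\begin{theorem}\label{thm:dup}
For any GS valuations $v_1,\dots,v_k$, there are a clean non-wasteful allocation $A$ and bundles $X_1,\dots,X_k$ with $\sum_p|X_p|\le k-1$ such that
\[
v_p(A_p\cup X_p)\ge v_p(A_q)\qquad\text{for all }p,q\in[k].
\]
\end{theorem}

The bound is optimal. If there is one item and every class values it, then some class must receive it, and each of the other classes needs a copy.

\begin{proof}
\emph{Local prices.} Fix $s\in\Delta$, take $Z$ from Lemma~\ref{lem:gen}(b), and let $Z_p=\{j:(p,j)\in Z\}$. We give class $p$ a private copy of $Z_p$ by considering the GS function
\[
f_p(S)=w_p^s(S\cup Z_p)-|S\cap Z_p|.
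\]
An allocation $E$ maximizing $\sum_pf_p(E_p)$ has $E_p\cap Z_p=\emptyset$ for all $p$. Distinct allocations with this property give distinct profiles $(E_p\cup Z_p)_p$ that agree on $Z$. So $E$ is unique. Let $\pi$ be the prices from Lemma~\ref{lem:walras}, and obtain $\pi^p$ from $\pi$ by giving the items of $Z_p$ a sufficiently negative price. Then $w_p^s$ demands only $E_p\cup Z_p$ at $\pi^p$. This is a finite system of strict inequalities, so it holds for all $w_p^t$ with $t$ in an open neighborhood of $s$.

\emph{Global prices.} Choose finitely many of these neighborhoods $U_a$ covering $\Delta$, with data $E_{a,p},Z_{a,p},\pi_a,\pi_a^p$. Let $\Theta$ exceed the difference between any two entries of these price vectors, and take shifts as in~\eqref{eq:shift}. For $t\in\Delta$ define
\[
P(j)=\max_a\bigl(\pi_a(j)-\theta_a(t)\bigr),\qquad P^p(j)=\max_a\bigl(\pi_a^p(j)-\theta_a(t)\bigr).
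\]
Both are continuous in $t$, and $P^p\le P$. Let $o$ be an index with $\theta_o(t)=0$. Then $t\in U_o$, $P\ge\pi_o\ge0$ and $P^p\ge\pi_o^p$. We say that $a$ \emph{leads} at $j$ if it attains the maximum defining $P(j)$. By the choice of $\Theta$, this implies $t\in U_a$. Let
\[
F_p=\{j:j\in E_{a,p}\text{ for some $a$ that leads at $j$}\},\qquad F=\bigcup_pF_p,
\]
and let $B_p$ be any bundle demanded by $w_p^t$ at $P^p$.

Suppose that $j\in E_{a,p}$ and that $a$ leads at $j$. Since $\pi_a^p(j)=\pi_a(j)$, we have $P^p(j)=P(j)=\pi_a^p(j)-\theta_a(t)$. Lemma~\ref{lem:comp}(b) gives $j\in B_p$. Thus $F_p\subseteq B_p$, and $P^p=P$ on $F_p$.

Suppose that $j\notin F$, and let $a$ lead at $j$. Then $j$ is unallocated in $E_a$, so $P(j)=-\theta_a(t)\le0$. Hence $P(j)=\pi_o(j)=0$. In particular $o$ leads at $j$, so $j$ is unallocated in $E_o$. Thus $P$ vanishes outside $F$, and $\bigcup_pE_{o,p}\subseteq F$. By Lemma~\ref{lem:comp}(c),
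\begin{equation}\label{eq:count}
\sum_p|B_p|\le\sum_p\bigl(|E_{o,p}|+|Z_{o,p}|\bigr)\le|F|+k-1.
\end{equation}

For any bundle $S$, compare $B_p$ with $S'=S\cup(B_p\setminus F_p)$. Since $P^p\le P$ and $P\ge0$, we have $P^p(S')-P^p(B_p)\le P(S)-P(F_p)$. As $B_p$ is demanded and $v_p(S')\ge v_p(S)$, we obtain
\begin{equation}\label{eq:afford1}
\lambda_p\bigl(v_p(S)-v_p(B_p)\bigr)\le P(S)-P(F_p)+\xi.
\end{equation}

\emph{Choosing the weights.} Let $b_p(t)=P(F_p)$. Let $\mu(t)$ be the minimum of $\max_qP(C_q)$ over all partitions $(C_q)$ of $F$ with $C_q\subseteq F_q$. Clearly $\mu\le\max_pb_p$. If $t_p=0$, then~\eqref{eq:afford1} with $S=\emptyset$ and~\eqref{eq:const} give $b_p(t)\le\gamma/(2k)$.

An index that does not lead at $j$ for $t$ does not lead there for nearby $t'$. Hence $F_p(t')\subseteq F_p(t)$ for $t'$ near $t$, and $b_p$ is upper semicontinuous. Now suppose that the same partition $C$ attains $\mu$ along a sequence converging to $t$. Then $C_q\subseteq F_q(t)$, and the items outside $\bigcup_qC_q$ have price zero at $t$ by continuity. So $C$ extends to a partition of $F(t)$ of the required kind at no cost. There are finitely many partitions, so $\mu$ is lower semicontinuous. Fix the point $t$ given by Lemma~\ref{lem:kkm} and a partition $C$ attaining $\mu(t)$.

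\emph{The allocation.} Start from $C$. For $p=1,\dots,k$ in turn, let $Y_p$ be an inclusion-minimal set of still unallocated items that maximizes $v_p(C_p\cup Y_p)$, and put $A_p=C_p\cup Y_p$. Let $X_p=B_p\setminus A_p$. Since $C_p\subseteq B_p$, inequality~\eqref{eq:count} gives $\sum_p|X_p|\le k-1$. The items of $Y_q$ have price zero, so
\[
P(A_q)\le\mu(t)\le P(F_p)+\lambda_p\gamma/2.
\]
By~\eqref{eq:afford1} and~\eqref{eq:const}, $v_p(A_q)-v_p(B_p)<\gamma$. The choice of $\gamma$ now gives $v_p(A_q)\le v_p(B_p)\le v_p(A_p\cup X_p)$.

By the choice of $Y_p$, no unallocated item benefits class $p$, and removing any item of $Y_p$ lowers its value. It remains to consider $j\in C_p$. Apply~\eqref{eq:ex} to $v_p$ with $S=B_p$ and $T=A_p-j$. We obtain $H\subseteq Y_p$ with $|H|\le1$ and
\[
v_p(B_p)+v_p(A_p-j)\le v_p(B_p-j+H)+v_p(A_p-H).
\]
Since $P^p(j)\ge0\ge P^p(H)$, we have $w_p^t(B_p-j+H)\le w_p^t(B_p)$. If $H=\emptyset$, then $v_p(B_p-j)<v_p(B_p)$ because $\varepsilon_p(j)>0$, and so $v_p(A_p-j)<v_p(A_p)$. Otherwise Lemma~\ref{lem:gen}(a) gives $v_p(B_p-j+H)\le v_p(B_p)$, and so $v_p(A_p-j)\le v_p(A_p-H)<v_p(A_p)$. Thus $A$ is clean and non-wasteful.
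\end{proof}

Theorem~\ref{thm:dup} does not bound the number of items that must be \emph{removed}. A class that lacks one item may envy a bundle containing many substitutes for it, and deleting a few of them changes nothing. The next section reverses the construction, so that every demand is met and a few items are left over.

\section{Offer Algorithm}\label{sec:main}

We now state the main result.

\begin{theorem}\label{thm:main}
For any GS valuations $v_1,\dots,v_k$, and in particular for any assignment valuations, there is a clean non-wasteful allocation $A$ with the following properties.
\begin{itemize}
\item[\rm(a)] For every class $q$ there is $X_q\subseteq A_q$ with $|X_q|\le k-1$ such that $v_p(A_p)\ge v_p(A_q-X_q)$ for all $p$. In particular, $A$ is class envy-free up to $k-1$ items.
\item[\rm(b)] For every class $p$,
\[
\sum_{q\ne p}\max\{0,\,v_p(A_q)-v_p(A_p)\}\le(k-1)\max_{j\in I}v_p(\{j\}).
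\]
\item[\rm(c)] There is a set $R$ of at most $k-1$ items such that no allocation of $I\setminus R$ Pareto dominates $A$, that is, makes some class better off and none worse off.
\end{itemize}
\end{theorem}

Part (b) is optimal. Take $k$ single-agent classes and $k-1$ items of utility $1$ to everyone. In every non-wasteful matching, one class is left empty and envies each of the others by $1$.

\paragraph{Algorithmic description.}
The allocation is the output of Algorithm~\ref{alg}, a deferred acceptance procedure in which the items propose (cf.~\cite{KC}). Its input consists of weights $t$ and disjoint initial offers, and the proof shows that a suitable input exists. For $O\subseteq I$, let $\Ch_p(O)$ be the subset of $O$ that maximizes $w_p^t$. It is unique by Lemma~\ref{lem:gen}(a).

\begin{algorithm}[ht]
\caption{The offer algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $t\in\Delta$ and pairwise disjoint bundles $F_1,\dots,F_k$
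\STATE $O_p\leftarrow F_p$ and $A_p\leftarrow\Ch_p(O_p)$ for all $p\in[k]$
\WHILE{there are an item $j\notin\bigcup_qA_q$ and a class $p$ with $j\notin O_p$}
\STATE $O_p\leftarrow O_p+j$ and $A_p\leftarrow\Ch_p(O_p)$
\ENDWHILE
\RETURN $A$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} returns a clean non-wasteful allocation.
\end{lemma}

\begin{proof}
Each iteration enlarges some $O_p$, so the algorithm stops. On the ground set $O+j$, the bundle $\Ch_p(O)$ is the only one demanded when $j$ has a sufficiently high price and all other items are free. Lemma~\ref{lem:comp}(a) with $P=0$ and $\theta=0$ gives $\Ch_p(O+j)\subseteq\Ch_p(O)+j$. Hence the bundles stay disjoint.

For $j\in A_p$ we have $w_p^t(A_p-j)<w_p^t(A_p)$, and so $v_p(A_p-j)<v_p(A_p)$. An item $j$ that is unallocated at the end belongs to every $O_p$. Thus $w_p^t(A_p+j)<w_p^t(A_p)$, and Lemma~\ref{lem:gen}(a) gives $v_p(A_p+j)\le v_p(A_p)$.
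\end{proof}

Neither of the two mechanisms studied in~\cite{YI} has a guarantee like Theorem~\ref{thm:main}.

\begin{example}\label{ex:rr}
There are $2\ell$ red and $\ell$ blue items, with $\ell$ even. Class~1 has $\ell$ agents who value red items at $1$ and $\ell$ agents who value blue items at $0.9$. Class~2 has $\ell$ agents who value blue items at $1$ and $\ell$ agents who value red items at $0.9$. All other utilities are zero. Both round-robin and the maximum-weight matching give $\ell$ red items to class~1 and everything else to class~2. Class~1 then has utility $\ell$ and values the other bundle at $1.9\ell$, so at least $0.9\ell$ items must be removed. Splitting each color evenly is non-wasteful and class envy-free.
\end{example}

\subsection{Outline of the Proof}

Section~\ref{sec:prices} constructs prices, continuous in $t$, at which no two classes demand the same item and at most $k-1$ positively priced items are unsold (Lemma~\ref{lem:prices}). Section~\ref{sec:spend} chooses $t$ and a common budget. Each class then has a demanded bundle within the budget and one that, up to a negligible error, costs at least the budget (Lemma~\ref{lem:spend}). We start Algorithm~\ref{alg} by offering each class all its demanded bundles. The more expensive bundle bounds the utility of the class from below. The cheaper one bounds the price of its final bundle from above, by means of Lemma~\ref{lem:level}. Section~\ref{sec:together} combines the two bounds.

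\subsection{Continuous Prices with Few Unsold Items}\label{sec:prices}

\begin{lemma}\label{lem:prices}
There is a continuous map $t\mapsto P_t$ from $\Delta$ to $\R^I_{\ge0}$ with the following property. If $B_p$ is any bundle demanded by $w_p^t$ at $P_t$ for each $p$, then $B_1,\dots,B_k$ are pairwise disjoint, and at most $k-1$ items of positive price lie outside their union.
\end{lemma}

\begin{proof}
Fix $s\in\Delta$, take $Z$ from Lemma~\ref{lem:gen}(b), and let $R$ be the set of items that occur in $Z$. Then $|R|\le k-1$. All allocations of $I\setminus R$ agree on $Z$, so exactly one of them, say $D$, has maximum weight at $s$. Take prices on $I\setminus R$ from Lemma~\ref{lem:walras}, and give the items of $R$ a sufficiently high price. The resulting vector $\pi\ge0$ vanishes outside $R\cup\bigcup_pD_p$, and each $w_p^s$ demands only $D_p$ at $\pi$. The same holds for all $w_p^t$ with $t$ in an open neighborhood of $s$.

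Choose finitely many of these neighborhoods $U_a$ covering $\Delta$, with data $R_a,D_{a,p},\pi_a$. Let $\Theta$ exceed every entry of every $\pi_a$, take shifts as in~\eqref{eq:shift}, and define
\[
P_t(j)=\min_a\bigl(\pi_a(j)+\theta_a(t)\bigr).
\]
This is continuous and non-negative.

Fix $t$ and demanded bundles $B_p$, and let $o$ satisfy $\theta_o(t)=0$. Then $t\in U_o$ and $P_t\le\pi_o<\Theta$. So any index $a$ attaining the minimum at an item has $t\in U_a$. Since $P_t\le\pi_a+\theta_a(t)$, Lemma~\ref{lem:comp}(a) shows that
\begin{equation}\label{eq:owner}
\text{if $a$ attains the minimum at $j$ and $j\in B_p$, then $j\in D_{a,p}$.}
\end{equation}
The bundles $D_{a,1},\dots,D_{a,k}$ are disjoint, so no item lies in two of the $B_p$.

Let $W=R_o\cup\bigcup_pD_{o,p}$. If $j\notin W$, then $\pi_o(j)=0$. Hence $P_t(j)=0$, the index $o$ attains the minimum at $j$, and by~\eqref{eq:owner} the item lies in no $B_p$. Thus $W$ contains every $B_p$ and every item of positive price. Lemma~\ref{lem:comp}(c) gives $|B_p|\ge|D_{o,p}|$, and therefore
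\[
\Bigl|W\setminus\bigcup_pB_p\Bigr|\le|W|-\sum_p|D_{o,p}|=|R_o|\le k-1.\qedhere
\]
\end{proof}

\subsection{Bounds on the Spending of the Classes}\label{sec:spend}

\begin{lemma}\label{lem:spend}
There are $t\in\Delta$, a number $\mu$, and bundles $B_p^-,B_p^+$ demanded by $w_p^t$ at $P_t$ such that
\[
P_t(B_p^-)\le\mu\le P_t(B_p^+)+\lambda_p\gamma/2\qquad\text{for all }p\in[k].
\]
\end{lemma}

\begin{proof}
Let $b_p(t)$ and $b_p^-(t)$ be the largest and the smallest price of a bundle demanded by $w_p^t$ at $P_t$. A bundle demanded along a convergent sequence of weights is demanded at the limit. Hence $b_p$ is upper semicontinuous and $\mu(t)=\max_qb_q^-(t)$ is lower semicontinuous. Clearly $\mu\le\max_pb_p$. A demanded bundle $B$ is at least as good as the empty one, so $P_t(B)\le w_p^t(B)\le\lambda_pV$. If $t_p=0$, this is at most $\gamma/(2k)$. Now apply Lemma~\ref{lem:kkm}.
\end{proof}

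\subsection{No Loss of Expensive Items}\label{sec:level}

Algorithm~\ref{alg} ignores prices, and it may replace a large part of a bundle. The next lemma shows that the number of items above each price level nevertheless stays at least as large as in a demanded bundle. For prices $P$ and $x\ge0$, let $I_x=\{j\in I:P(j)>x\}$.

\begin{lemma}\label{lem:level}
Let $B$ be demanded by $w_p^t$ at $P$, and let $B\subseteq O\subseteq I$. Then $|\Ch_p(O)\cap I_x|\ge|B\cap I_x|$ for every $x>0$.
\end{lemma}

\begin{proof}
We work on the ground set $O$. Increasing $x$ slightly does not change $I_x$, so we may assume that no item has price $x$. Let $\pi$ equal $P-\delta$ on $B$ and $P+\delta$ elsewhere, where $\delta>0$ is smaller than every $|P(j)-x|$. Then $B$ is the only bundle demanded at $\pi$. Define $Q(j)=\min\{\pi(j),x\}$, and let $C$ be demanded at $Q$.

We have $Q\le\pi$, with equality outside $I_x$. Lemma~\ref{lem:comp}(c) gives $|C|\ge|B|$, and Lemma~\ref{lem:comp}(a) with $\theta=0$ gives $C\setminus I_x\subseteq B\setminus I_x$. Hence $|C\cap I_x|\ge|B\cap I_x|$.

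We also have $Q\le0+x$, with equality on $I_x$, and $\Ch_p(O)$ is the only bundle demanded at zero prices. Lemma~\ref{lem:comp}(a) with $\theta=x$ gives $C\cap I_x\subseteq\Ch_p(O)$.
\end{proof}

\subsection{Putting the Pieces Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t,\mu,B_p^-,B_p^+$ from Lemma~\ref{lem:spend} and write $P=P_t$. Let $F_p$ be the union of all bundles demanded by $w_p^t$ at $P$. Lemma~\ref{lem:prices} applies to every choice of demanded bundles, so the sets $F_p$ are pairwise disjoint. Let $A$ be the output of Algorithm~\ref{alg} on this input. It is clean and non-wasteful by Lemma~\ref{lem:alg}. We establish two bounds.

First, $B_p^+\subseteq O_p$ gives $w_p^t(B_p^+)\le w_p^t(A_p)\le\lambda_pv_p(A_p)$. Since $B_p^+$ is demanded, every bundle $S$ satisfies
\begin{equation}\label{eq:dem}
w_p^t(S)-\lambda_pv_p(A_p)\le P(S)-P(B_p^+).
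\end{equation}
Together with Lemma~\ref{lem:spend} and~\eqref{eq:const}, this yields
\begin{equation}\label{eq:afford}
\lambda_p\bigl(v_p(S)-v_p(A_p)\bigr)\le P(S)-\mu+\tfrac34\lambda_p\gamma.
\end{equation}

Second, for $x>0$ let $e_q(x)=|A_q\cap I_x|-|B_q^-\cap I_x|$. Lemma~\ref{lem:level} shows that $e_q(x)\ge0$. The bundles $A_q$ are disjoint, and by Lemma~\ref{lem:prices} the bundles $B_q^-$ cover all but at most $k-1$ items of $I_x$. Therefore
\begin{equation}\label{eq:excess}
e_q(x)\ge0\qquad\text{and}\qquad\sum_qe_q(x)\le k-1.
\end{equation}

\emph{Part (a).} Let $X_q$ consist of the $k-1$ most expensive items of $A_q$, or of all its items if there are fewer. By~\eqref{eq:excess}, for every $x>0$,
\[
|(A_q-X_q)\cap I_x|=\max\{0,\,|A_q\cap I_x|-(k-1)\}\le|B_q^-\cap I_x|.
\]
Since $P(S)=\int_0^\infty|S\cap I_x|\,dx$, we get $P(A_q-X_q)\le P(B_q^-)\le\mu$. Then~\eqref{eq:afford} gives $v_p(A_q-X_q)-v_p(A_p)<\gamma$. By the choice of $\gamma$, this difference is at most zero.

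\emph{Part (c).} Let $R$ be the set of positively priced items outside $\bigcup_pB_p^+$. By Lemma~\ref{lem:prices}, $|R|\le k-1$. Any allocation $A'$ of $I\setminus R$ satisfies $\sum_pP(A'_p)\le\sum_pP(B_p^+)$. It contains at most $m$ items, so $\sum_p\varepsilon_p(A'_p)\le\xi$. Summing~\eqref{eq:dem} with $S=A'_p$ gives
\[
\sum_p\lambda_p\bigl(v_p(A'_p)-v_p(A_p)\bigr)\le\xi<\eta\gamma.
\]
If $A'$ Pareto dominated $A$, the left-hand side would be at least $\eta\gamma$.

\emph{Part (b).} Fix $p$, and let $\kappa=\max_jv_p(\{j\})$ and $y=\lambda_p\kappa$. By submodularity, $v_p(A_q)\le v_p(A_q\setminus I_y)+\kappa|A_q\cap I_y|$. Applying~\eqref{eq:afford} to $A_q\setminus I_y$, we obtain
\begin{align*}
\lambda_p\bigl(v_p(A_q)-v_p(A_p)\bigr)
&\le\sum_{j\in A_q}\min\{P(j),y\}-\mu+\lambda_p\gamma\\
&=\int_0^y|A_q\cap I_x|\,dx-\mu+\lambda_p\gamma
\;\le\;\int_0^ye_q(x)\,dx+\lambda_p\gamma.
\end{align*}
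The last step uses $\int_0^y|B_q^-\cap I_x|\,dx\le P(B_q^-)\le\mu$. The final expression is non-negative, so it also bounds the positive part of the left-hand side. Summing over $q\ne p$ and using~\eqref{eq:excess} gives
\[
\sum_{q\ne p}\max\{0,\,v_p(A_q)-v_p(A_p)\}\le(k-1)(\kappa+\gamma).
\]
The construction works for every sufficiently small $\gamma$, and there are finitely many allocations. Hence the same allocation arises along a sequence of values of $\gamma$ tending to zero. It is clean and non-wasteful, and it satisfies (a), (b) and (c).
\end{proof}

We close with the consequence for the model of Dror et al.~\cite{DFS}.

\begin{corollary}\label{cor:cat}
Suppose that $k$ recipients have non-negative additive utilities and that the items are partitioned into categories. Recipient $p$ may hold at most $c_{p,C}$ items of category $C$, where the $c_{p,C}$ are non-negative integers with $\sum_pc_{p,C}\ge|C|$. Let $v_p(S)$ be the utility of the best subset of $S$ that is feasible for $p$. Then some feasible allocation of all items satisfies Theorem~\ref{thm:main}{\rm(a)}.
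\end{corollary}

\begin{proof}
The function $v_p$ is the assignment valuation of a class with $c_{p,C}$ agents for each category $C$. Suppose first that all utilities are positive. Then every clean allocation is feasible. If an item of $C$ were unallocated, some recipient would have spare capacity in $C$, and the item would be wasted. So the allocation from Theorem~\ref{thm:main} has the required properties. In general, raise all zero utilities to $\delta>0$. The same allocation and the same sets $X_q$ occur along a sequence $\delta\to0$, and the inequalities pass to the limit.
\end{proof}

\section{Conclusion}

We have shown that, for monotone gross substitutes valuations, avoiding waste forces an amount of class envy that is bounded in terms of the number of classes alone. The bounds in Theorem~\ref{thm:dup} and Theorem~\ref{thm:main}(b) are optimal, but we do not know whether the one in Theorem~\ref{thm:main}(a) is. In particular, the existence of non-wasteful CEF1 matchings remains open for $k\ge3$. Our proof would give CEF1 if the excess in~\eqref{eq:excess} could be spread so that $e_q(x)\le1$ for all $q$ and $x$. Any bound independent of $k$ would also be of interest. A second question is whether the input to Algorithm~\ref{alg} can be found in polynomial time, even for fixed $k$.

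\appendix
\section{Omitted Proofs From Section~\ref{sec:model}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $d=P-\pi$. Suppose that an exchange as in~\eqref{eq:ex} turns the pair $(D,B)$ into $(D',B')$. Then $D'\ne D$, so
\[
f(D')-\pi(D')<f(D)-\pi(D)\qquad\text{and}\qquad f(B')-P(B')\le f(B)-P(B).
\]
Add these inequalities and use $f(D')+f(B')\ge f(D)+f(B)$ and $\pi(D')+\pi(B')=\pi(D)+\pi(B)$. We obtain
\begin{equation}\label{eq:d}
d(B')>d(B).
\end{equation}

(a) If $j\in B\setminus D$, then~\eqref{eq:ex} gives $B'=B-j+H$. By~\eqref{eq:d}, $d(H)>d(j)=\theta$. This contradicts $d(H)\le\theta|H|\le\theta$.

(b) If $j\in D\setminus B$, then~\eqref{eq:ex} gives $B'=B+j-H$. By~\eqref{eq:d}, $d(H)<d(j)=-\theta$. This contradicts $d(H)\ge-\theta|H|\ge-\theta$.

(c) If $|D|>|B|$, then~\eqref{eq:aug} gives $B'=B+j$, so $d(j)>0$. If $|B|>|D|$, it gives $B'=B-j$, so $d(j)<0$. The first case is impossible when $P\le\pi$, and the second when $P\ge\pi$.
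\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walras}]
We use the following theorem~\cite{KC,GS}: given finitely many GS valuations and a partition of the items that maximizes their sum, there are prices at which each valuation demands its own part.

Let $D_0$ be the set of unallocated items. Define $g_0(S)=L|S|$ and
\[
g_p(S)=f_p(S)-f_p(\emptyset)+\delta|S\setminus D_p|-\delta|S\cap D_p|+L|S|\qquad(p\in[k]).
\]
Because $D$ is the unique maximizer, the partition $(D_0,\dots,D_k)$ maximizes the sum of $g_0,\dots,g_k$ when $\delta>0$ is small, for every $L$. For large $L$ these functions are GS valuations. Let $\rho$ be prices given by the theorem. Since $g_0$ demands $D_0$, we have $\rho\le L$ on $D_0$ and $\rho\ge L$ elsewhere. Raising the prices on $D_0$ to $L$ keeps $D_1,\dots,D_k$ demanded. Therefore $\pi=\max\{\rho-L,0\}$ vanishes on $D_0$ and satisfies
\[
f_p(D_p)-\pi(D_p)\ge f_p(S)-\pi(S)+\delta\,|S\triangle D_p|
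\]
for all $p\in[k]$ and all bundles $S$.
\end{proof}

\end{document}
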